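# Crowded Hyperspheres: Optimal Embeddings of the Agent Losses Beyond Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypersphere embeddings are often trained by comparing each feature with one learned agent per class. NormFace introduced two such losses, C-triplet and C-contrastive. They agree when the features lie on their agents, and both can reach zero while the classes fit on the sphere with the prescribed margin $m$. We ask what they prefer once the classes no longer fit, and we find that they fail in opposite ways.

The C-triplet loss merges identities. In dimension $d$, for $m<2+2/d$, the agents of every global minimizer can be covered by $O(\log^{d-1}(2/\varepsilon))$ balls of radius $\varepsilon$, for every $\varepsilon\le1$ and uniformly in the class number $n$. The threshold $2+2/d$ is sharp. The C-contrastive loss instead drives almost all features a full margin away from all agents. Its minimum is $m-\Theta(n^{-2/(d-2)})$ for $d\ge4$, and for $d\ge5$ it keeps a positive fraction of the identities recognizable. We also determine the C-triplet minimizers exactly for $m=1$, $d\in\{8,24\}$ and all large $n$.

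## 1 Introduction

Face verification systems commonly compare unit-length features by their cosine. Training such features with a triplet loss [1] requires sampling and mining. To avoid this, Wang, Xiang, Cheng and Yuille [2] gave every class a learned unit vector, its *agent*, and compared features only with agents. The resulting C-contrastive and C-triplet losses reached almost the same accuracy in their experiments.

For the normalized softmax loss, the same paper studies how small the loss can be when every feature equals its class weight. It leaves the corresponding problem for the agent losses untouched. That problem is trivial as long as the sphere holds $n$ points at mutual squared distance at least $m$. Beyond this capacity, the loss has to give something up. Table 1 shows what each loss gives up when the features are free variables.

**Table 1: Global minimizers for fixed $d\ge5$, fixed $m<2+2/d$ and large $n$**

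| | C-triplet | C-contrastive |
|---|---|---|
| Minimum loss | $\Theta(n)$ | $m-\Theta(n^{-2/(d-2)})$ |
| Squared distance from feature to own agent | exactly $0$ | tends to $m$ on average |
| Identities | gather in $O(1)$ shrinking clusters | $\Theta(n)$ remain recognizable |

We answer the following questions.

1. Do the features stay on their agents?
2. How many identities can still be told apart?
3. Can a different margin prevent identities from merging?
4. Can the optimal embedding ever be written down?

Section 3 answers the first three questions for the C-triplet loss and contains our main result, Proposition 2. Section 4 treats the C-contrastive loss. Section 5 answers the last question with the $E_8$ and Leech lattices. All proofs are in the Appendix.

## 2 Related Works

**Optimal Embeddings for Softmax Losses.** Softmax-type losses favor the uniform distribution on the sphere in the limit of many classes or negatives [3, 4]. At low temperature they lead to packing problems, and the equality of features and weights has been studied in that limit [5, 6]. Neither agent loss has a uniform limit in the range of Table 1.

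**Margin Losses and Agents.** Agents are also known as proxies [7]. For hinge-type contrastive losses, the simplex is optimal when the dimension is large enough [8]. Bangachev et al. [9] study zero-loss configurations of the sigmoid and triplet losses with two encoders, including a gap between the two families of vectors that had been observed in practice [10]. Our construction with two parallel spheres is of the kind they use. Proposition 4 concerns positive loss, and shows that this construction has the optimal order.

**Discrete Minimizers of Energies.** Clustering is well known for energies minimized over *probability measures*. Finite support is known for mildly repulsive potentials [11]. Singular support, or the existence of a discrete minimizer, is known for several kernels on spheres [12, 13, 14]. Recently Park [15] used finite-rank arguments to bound supports for a class of algebraic kernels. Linear programming identifies some minimizing measures exactly [16].

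These results allow mass to be divided arbitrarily, whereas an identity cannot be divided. Through weak convergence, finite support of the minimizing measures would only place *most* agents within $o(1)$ of a finite set. Proposition 2 controls every agent of every $n$-point minimizer at every scale, including scales smaller than any power of $1/n$. We know of no earlier bound of this kind.

**Borrowed Techniques.** Replacing a measure by a sparse one with the same moments is standard [14, 15]. Our integer replacement is an approximate form of the pigeonhole argument of Eisenbrand and Shmonin [17]. Passing from a feature and its agent to their sum is Minty's change of variables [18].

## 3 The C-triplet Loss

### 3.1 Problem Definition

Let $d\ge2$, $n\ge2$ and $0<m<4$, and let $S$ be the unit sphere of $\mathbb R^d$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $m$. Write $t_+=\max(t,0)$.

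Class $i$ has a feature $f_i\in S$ and an agent $W_i\in S$. We sum the terms defined in [2] over agents and average over classes:

$$
\mathcal L_T=\frac1n\sum_i\sum_{j\ne i}\big(m+\|f_i-W_i\|^2-\|f_i-W_j\|^2\big)_+,
$$

$$
\mathcal L_C=\frac1n\sum_i\Big[\|f_i-W_i\|^2+\sum_{j\ne i}\big(m-\|f_i-W_j\|^2\big)_+\Big].
$$

A *minimizer* is a global minimizer over all features and agents. One feature per class is enough to describe balanced data. Indeed, given the agents, all samples of a class minimize the same function, so any choice of one sample per class from an optimum is a minimizer in our sense.

For $y\in\mathbb R^d$ and $z\in S$, put

$$
\ell(y,z)=m-2+2\langle y,z\rangle,\qquad K(y,z)=\ell(y,z)_+ .
$$

On the sphere, $\ell(y,z)=m-\|y-z\|^2$. Define the energy of $x\in S^n$ and its minimum by

$$
H(x)=\sum_{i,j=1}^nK(x_i,x_j),\qquad H_n=\min_{S^n}H .
$$

If $f_i=W_i=x_i$ for all $i$, both losses equal $H(x)/n-m$.

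### 3.2 Features Stay on Their Agents

**Proposition 1.** *We have $\min\mathcal L_T=H_n/n-m$. If $m<2+2/d$ and $n\ge C$, then every minimizer of $\mathcal L_T$ satisfies $f_i=W_i$ for all $i$.*

See Appendix 7.2 for the proof. It remains to understand where the agents go. The energy only pushes them apart, so one might expect them to fill the sphere evenly.

### 3.3 Identities Merge

**Proposition 2.** (Resolution Bound) *Let $0<m<2+2/d$. For every $n$ and every minimizer of $\mathcal L_T$, the following hold.*

*(i) There is a set of at most $C$ points of $S$ such that every agent is within $C/\sqrt n$ of it.*

*(ii) For every $0<\varepsilon\le1$, there is a set of at most $C\log^{d-1}(2/\varepsilon)$ points of $S$ such that every agent is within $\varepsilon$ of it.*

The proof, in Appendix 7.3, has two steps. First, each point of a nearly optimal configuration lies near a point where $d-1$ margin boundaries meet. Second, we can freeze one small cell of the sphere and move all other agents onto few positions at almost no cost. Few margin boundaries then pass near the frozen cell, so its agents had few places to be.

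The sphere has about $2^{b(d-1)}$ positions that can be distinguished at precision $2^{-b}$. An optimal embedding uses only $O(b^{d-1})$ of them, however many identities it is trained on. Taking $\varepsilon=\frac12\exp(-n^{1/d})$ shows that all but $O(n^{1-1/d})$ agents have another agent within distance $\exp(-n^{1/d})$. By part (i) and Cauchy–Schwarz, for large $n$ a fixed positive fraction of all impostor pairs have cosine $1-O(1/n)$.

Lowering the margin increases the capacity, but Proposition 2 still applies. Raising it above the squared edge length $2+2/d$ of the regular simplex does change the answer.

**Proposition 3.** *If $m>2+2/d$ and $n\ge C$, then $\mathcal L_T$ has a minimizer whose agents are pairwise at least $c\,n^{-1/(d-1)}$ apart.*

Appendix 7.4 gives the construction. Both parts of Proposition 2 therefore fail above the threshold.

## 4 The C-contrastive Loss

This loss has an escape that the C-triplet loss lacks. If all features share one point and all agents share another, at squared distance $m$, then $\mathcal L_C=m$ for every $n$. The next result determines how much can be gained over this useless embedding.

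**Proposition 4.** (Feature–Agent Gap) *Let $0<m<4$. Put $\alpha=1$ for $d\le4$ and $\alpha=2/(d-2)$ for $d\ge4$.*

*(i) The minimum satisfies $m-Cn^{-\alpha}\le\min\mathcal L_C\le m-cn^{-\alpha}$.*

*(ii) Every configuration satisfies*

$$
\frac1n\sum_i\Big[\big|\|f_i-W_i\|^2-m\big|+\sum_{j\ne i}K(f_i,W_j)\Big]\le3(\mathcal L_C-m)+Cn^{-\alpha}.
$$

*(iii) If $d\ge5$, every minimizer has at least $cn$ classes $i$ such that*

$$
\|f_i-W_j\|^2-\|f_i-W_i\|^2\ge cn^{-\alpha}\quad\text{for all }j\ne i .
$$

The proof is in Appendix 7.5. The exponent arises because the feature–agent pairs that lower the loss must pack into a set of dimension $d-2$, one less than that of the sphere.

Part (ii) applies to any embedding with loss at most $m+o(1)$. All but $o(n)$ of its features are at squared distance $m\pm o(1)$ from their own agents and at least $m-o(1)$ from every agent. Thus the interpretation of an agent as an approximate class center breaks down beyond capacity.

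Recognition nevertheless survives. By part (iii), the nearest-agent rule identifies $cn$ classes even after their features are perturbed by a small multiple of $n^{-\alpha}$. At a C-triplet minimizer with $m<2+2/d$, no rule can identify more than $O(\log^{d-1}n)$ classes under worst-case perturbations of that size.

## 5 Exact Solutions

At $m=1$ the capacity is the kissing number. Let $R\subset S$ consist of the normalized shortest vectors of the $E_8$ lattice if $d=8$, or of the Leech lattice if $d=24$. Its size $A$ is $240$ or $196560$, respectively.

**Proposition 5.** *Let $m=1$, $d\in\{8,24\}$ and $n=qA+r$ with $0\le r<A$. Suppose that $r=0$ or that $n$ is sufficiently large. Then*

$$
\min\mathcal L_T=\frac nA-1+\frac{r(A-r)}{An}.
$$

*The minimizers are exactly the configurations in which $f_i=W_i$ for all $i$ and the agents lie on an orthogonal image of $R$, with $q$ or $q+1$ classes at each point.*

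See Appendix 7.6. Here the identities coincide exactly. For example, with $d=8$ and $2400$ classes, every minimizer puts ten identities on each of $240$ points.

The margin $1$ is also the one recommended in [2] for the C-contrastive loss. In dimension $8$, tying features to agents gives $\mathcal L_C\ge n/240-1$ by inequality (4) below, while $\min\mathcal L_C<1$. Hence every C-contrastive minimizer keeps all features on their agents when $n\le240$, and none does when $n\ge480$.

## 6 Conclusion and Future Work

The two agent losses respond differently to a full sphere. The C-triplet loss keeps features on their agents and merges identities. The C-contrastive loss separates features from agents and, from dimension five on, keeps many identities apart.

These results concern global minimizers with free features, and their constants depend on $d$ and $m$. They do not describe the experiments of [2]. For margins up to $1$, the $2d(d-1)$ vectors $(\pm e_i\pm e_j)/\sqrt2$ already accommodate its $10575$ classes once $d\ge74$. Proposition 4 also relies on summing the negative terms, and does not cover averaging them.

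We have not proved exact coincidence of agents for general $d$ and $m$. It remains open whether the logarithm in Proposition 2 can be removed. We also leave open the endpoint $m=2+2/d$ and the leading constant in Proposition 4.

## 7 Appendix

### 7.1 Three Lemmas on the Energy

For a probability measure $\mu$ on $S$, write $I(\mu)=\iint K\,d\mu\,d\mu$. The empirical measure of $x$ has $I=H(x)/n^2$.

**Lemma 1.** *If $m<2+2/d$, there is $\lambda=\lambda(d,m)\in(0,m]$ such that $I(\mu)\ge(m-2)_++\lambda$ for all $\mu$.*

**Proof.** By weak compactness, it suffices to show $I(\mu)>(m-2)_+$ for each $\mu$. For $m\le2$ this holds because $K$ is nonnegative and is positive near the diagonal. For $m>2$,

$$
I(\mu)=m-2+2\Big\|\int y\,d\mu\Big\|^2+\iint\big(\|y-z\|^2-m\big)_+\,d\mu\,d\mu .
$$

Suppose $I(\mu)=m-2$. Then $\mu$ has mean zero, and all inner products on its support are at least $-\beta$, where $\beta=(m-2)/2<1/d$. By Carathéodory's theorem, $0=\sum_k t_kv_k$ is a convex combination of at most $d+1$ support points. We may assume $t_1\ge1/(d+1)$. Taking the inner product with $v_1$ gives $0\ge t_1-(1-t_1)\beta>0$, a contradiction. ∎

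Call $y\in S$ a *corner* of $x$ if $\|y-x_j\|^2=m$ for $d-1$ linearly independent points $x_j$. The corresponding equations $\ell(y,x_j)=0$ define a line, so each choice of these points gives at most two corners.

**Lemma 2.** *Let $m<2+2/d$. Suppose that $H(x)\le H_n+\Delta$ and $\Delta+2m\le\lambda n/2$. Then every $x_i$ is within $\sqrt{2\Delta/(\lambda n)}$ of a corner of $x$.*

**Proof.** The function $V_i(y)=\sum_{j\ne i}K(y,x_j)$ is convex and piecewise affine on $\mathbb R^d$. Moving $x_i$ to $y\in S$ changes $H$ by $2(V_i(y)-V_i(x_i))$. Therefore

$$
V_i(y)\ge u_i:=V_i(x_i)-\Delta/2\qquad(y\in S).\tag{1}
$$

Some index $k$ has $V_k(x_k)\ge H(x)/n-m$. For every $i$, inequality (1) gives

$$
V_i(x_i)+m\ge V_k(x_i)\ge V_k(x_k)-\Delta/2 .
$$

Since $V_i(0)=(n-1)(m-2)_+$, Lemma 1 yields

$$
u_i-V_i(0)\ge\lambda n-2m-\Delta\ge\lambda n/2.\tag{2}
$$

Consider the polyhedron $B=\{y:V_i(y)\le u_i\}$. If it contained a point $y$ with $\|y\|>1$, then (2) and convexity would give $V_i(y/\|y\|)<u_i$, contrary to (1). So $B$ is a polytope in the unit ball.

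Let $v$ be a vertex of $B$. Let $F$ be the intersection of the hyperplanes $\ell(\cdot,x_j)=0$, $j\ne i$, that contain $v$, with $F=\mathbb R^d$ if there are none. The restriction of $V_i$ to $F$ is affine near $v$. If $\dim F\ge2$, it is constant on a short segment centered at $v$, which is impossible at a vertex.

Thus $v$ lies on a line cut out by $d-1$ of these hyperplanes. As $\|v\|\le1$, it is a convex combination of the corners on that line. Hence $B$ lies in the convex hull of the corners.

Put

$$
\kappa=\frac{\Delta/2}{V_i(x_i)-V_i(0)}\le\frac{\Delta}{\lambda n}.
$$

By convexity, $(1-\kappa)x_i\in B$. Some corner $y$ therefore has $\langle y,x_i\rangle\ge1-\kappa$, that is, $\|y-x_i\|^2\le2\kappa$. ∎

**Lemma 3.** *Let $P\subset S$ have diameter at most $\sqrt m$, and let $x\in S^n$. The points of $x$ in $P$ can be moved within $P$ to achieve either of the following.*

*(a) They occupy at most $d+1$ positions, and $H$ increases by at most $2(d+1)^2$.*

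*(b) For a prescribed $0<\tau\le1$, they occupy at most $C\log(2/\tau)$ positions, and $H$ increases by at most $2n^3\tau^2$.*

**Proof.** Let $z_k$ be the occupied positions in $P$, with multiplicities $w_k$. We change only these multiplicities and keep their sum fixed. Since $K=\ell$ on $P\times P$,

$$
H(w)=2\Big\|\sum_kw_kz_k\Big\|^2+\text{an affine function of }w.\tag{3}
$$

We use this formula for real $w$ as well.

(a) Consider the polytope of real vectors $w'\ge0$ with the original values of $\sum w_k$ and $\sum w_kz_k$. On it $H$ is affine. A minimizing vertex $w'$ has at most $d+1$ nonzero entries and satisfies $H(w')\le H(w)$.

The polytope given by $\lfloor w'_k\rfloor\le w''_k\le\lceil w'_k\rceil$ and $\sum w''_k=\sum w_k$ has integer vertices. So there is a random integer vector $w''$ in it with mean $w'$. By (3),

$$
\mathbb EH(w'')=H(w')+2\,\mathbb E\Big\|\sum_k(w''_k-w'_k)z_k\Big\|^2\le H(w)+2(d+1)^2 .
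$$

Some outcome satisfies this bound.

(b) Choose an integer $s\le C\log(2/\tau)$ with

$$
2^s>(s+1)\big(3s\sqrt d/\tau\big)^d .
$$

If more than $s$ positions are occupied, select $s$ of them. Their subset sums lie in $[-s,s]^d$, which can be divided into at most $(3s\sqrt d/\tau)^d$ sets of diameter at most $\tau$. Two distinct subsets of equal size therefore have sums within $\tau$. The difference of their indicator vectors is a nonzero vector $h$ with

$$
h_k\in\{0,\pm1\},\qquad\sum_kh_k=0,\qquad\Big\|\sum_kh_kz_k\Big\|\le\tau .
$$

By (3), $H(w+th)=H(w)+bt+2t^2\|\sum h_kz_k\|^2$ for some $b$. Choose the sign of $h$ so that $b\le0$, and take $t=\min\{w_k:h_k=-1\}\le n$. This empties a position, creates no new one, and increases $H$ by at most $2n^2\tau^2$. At most $n$ such steps are needed. ∎

### 7.2 Proof of Proposition 1

The $(i,j)$ term of $n\mathcal L_T$ is $(m-2\langle f_i,W_i-W_j\rangle)_+$. Whenever $\langle f_i,W_i\rangle<0$, replace $f_i$ by its reflection $f_i-2\langle f_i,W_i\rangle W_i$. This changes $\langle f_i,W_i-W_j\rangle$ by

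$$
-2\langle f_i,W_i\rangle\big(1-\langle W_i,W_j\rangle\big)\ge0,
$$

so no term increases.

We can now write $f_i=r_ix_i+q_i$ and $W_i=r_ix_i-q_i$, where $x_i\in S$ and $r_i=\|f_i+W_i\|/2$. With $s_i=\|q_i\|$, we have $r_i^2+s_i^2=1$ and $s_i\le r_i$. The identity

$$
|r_i-r_j|(r_i+r_j)=|s_i-s_j|(s_i+s_j)
$$

then shows that $|r_i-r_j|\le|s_i-s_j|\le\|q_i-q_j\|$. Hence

$$
\begin{aligned}
\langle f_i-f_j,W_i-W_j\rangle&=r_ir_j\|x_i-x_j\|^2+(r_i-r_j)^2-\|q_i-q_j\|^2\\
&\le r_ir_j\|x_i-x_j\|^2 .
\end{aligned}
$$

The $(i,j)$ and $(j,i)$ terms together are therefore at least

$$
2\big(m-r_ir_j\|x_i-x_j\|^2\big)_+\ge2K(x_i,x_j).
$$

Summing gives $\mathcal L_T\ge H(x)/n-m$. The choice $f=W=x$ attains this value, which proves the formula for the minimum.

Suppose we started from a minimizer. Then $x$ minimizes $H$, and the last displayed inequality is an equality for every pair. If $m<2+2/d$ and $n\ge4m/\lambda$, Lemma 2 with $\Delta=0$ gives, for each $i$, an index $j$ with $\|x_i-x_j\|^2=m$. Equality for this pair forces $r_i=1$. Thus $f_i=W_i=x_i$ for all $i$ after the reflections.

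If $f_i$ had been reflected, it was originally $-W_i$, and the reflection lowered this $(i,j)$ term from $2m$ to $0$. That contradicts minimality, so no reflection took place. ∎

### 7.3 Proof of Proposition 2

For bounded $n$, the agents themselves form the required set. We may therefore take $n$ larger than any given constant depending on $d$ and $m$. By Proposition 1, the agents form a minimizer $x$ of $H$.

Partition $S$ into $M\le C$ cells of diameter at most $\sqrt m/2$. Fix a cell $P$ and apply Lemma 3 to each of the *other* cells in turn. This produces a configuration $x'$ with $H(x')\le H_n+\Delta$ and at most $s$ positions in each other cell, where $s$ and $\Delta$ are specified below. The points in $P$ have not moved. Assume that

$$
\Delta+2m\le\lambda n/2,\qquad\rho:=\sqrt{2\Delta/(\lambda n)}<\sqrt m/2.\tag{$*$}
$$

By Lemma 2, each $x_i\in P$ is within $\rho$ of a corner of $x'$. This corner is at distance less than $\sqrt m$ from every point of $P$, so its $d-1$ defining points lie outside $P$. There are at most $2(Ms)^{d-1}$ such corners.

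Repeat the argument for each cell, always starting from $x$. All the original agents are then within $\rho$ of a set of at most $2M(Ms)^{d-1}$ points of $S$.

For (i), use Lemma 3(a), with $s=d+1$ and $\Delta=2M(d+1)^2$. Then $\rho=C_1/\sqrt n$ for a constant $C_1$, and $(*)$ holds for large $n$.

For (ii), part (i) covers the case $\varepsilon\ge C_1/\sqrt n$. Otherwise use Lemma 3(b) with

$$
\tau=\frac{\varepsilon}{2n}\sqrt{\frac\lambda M},\qquad\Delta=2Mn^3\tau^2=\frac{\lambda n\varepsilon^2}2 .
$$

Then $\rho=\varepsilon$. This $\Delta$ is smaller than the one used for (i), so $(*)$ holds. Finally, $n<C_1^2/\varepsilon^2$ gives $\tau\ge c\varepsilon^3$, and thus $s\le C\log(2/\varepsilon)$. ∎

### 7.4 Proof of Proposition 3

Since $K\ge\ell$, we have $H(x)\ge n^2(m-2)$. Equality holds if $\sum x_i=0$ and all squared distances are at most $m$. By Proposition 1, it suffices to find a separated configuration with these two properties.

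Take caps of small radius $\delta$ around the vertices of an inscribed regular simplex. Distribute $y_1,\dots,y_n$ among them as evenly as possible, at mutual distances at least $c_\delta n^{-1/(d-1)}$.

Let $p$ minimize $\frac1n\sum_i\|y_i-p\|$, so that $p$ lies in the unit ball. On that ball, this function differs by $O(\delta+1/n)$ from the mean distance to the simplex vertices, whose unique minimizer is $0$. So $\|p\|$ is as small as we wish when $\delta$ is small and $n$ is large.

Stationarity at $p$ says that the unit vectors $x_i=(y_i-p)/\|y_i-p\|$ sum to zero. For $\|p\|\le1/2$, this map of the sphere is bi-Lipschitz with absolute constants, and it moves points by at most $2\|p\|$. The $x_i$ are thus separated as required. Their squared distances are below $m$ for a small fixed $\delta$ and all large $n$, because $2+2/d<m$. ∎

### 7.5 Proof of Proposition 4

Write

$$
\ell_{ij}=\ell(f_i,W_j),\qquad a_i=\ell_{ii},\qquad p_i=\sum_{j\ne i}(\ell_{ij})_+ .
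$$

Then $n(m-\mathcal L_C)=\sum_i(a_i-p_i)$. Let $J=\{i:p_i<2a_i\}$, so that $0<a_i\le m$ on $J$.

**Step 1: a packing inequality.** We claim that

$$
\sum_{i\in J}a_i^{(d-2)/2}\le C .
$$

For distinct $i,j\in J$, draw an arrow from $i$ to $j$ if $\ell_{ij}\ge a_i/2$. Each index has at most three outgoing arrows. Every subgraph of the underlying graph thus has average degree at most six, so the graph is $7$-colorable. It suffices to treat one color class.

For distinct $i,j$ in this class, put $\phi=f_j-f_i$, $\omega=W_j-W_i$ and $\rho^2=\|\phi\|^2+\|\omega\|^2$. Then

$$
(a_i-\ell_{ij})+(a_j-\ell_{ji})=2\langle\phi,\omega\rangle\le\rho^2 .
$$

The two brackets exceed $a_i/2$ and $a_j/2$, respectively. It follows that $a_i+a_j\le2\rho^2$ and

$$
2|\langle f_i,\omega\rangle|=a_i-\ell_{ij}\le\rho^2,\qquad 2|\langle W_i,\phi\rangle|=|\ell_{ji}-a_i|\le3\rho^2 .
$$

All features and agents have unit length, so also $2|\langle f_i,\phi\rangle|\le\rho^2$ and $2|\langle W_i,\omega\rangle|\le\rho^2$. With $z_i=f_i+W_i$, and using $\langle\phi,\omega\rangle>0$, we obtain

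$$
\rho\le\|z_j-z_i\|\le\sqrt2\rho,\qquad|\langle z_j-z_i,f_i\rangle|\le2\rho^2,\qquad|\langle z_j-z_i,W_i\rangle|\le2\rho^2 .
$$

Partition $S\times S$ into at most $C$ patches of diameter at most $\delta$, where $\delta\le\sqrt m/2$ is a small constant depending on $m$. Patches containing only one pair $(f_i,W_i)$ of our color contribute at most $C$ in total.

In any other occupied patch, fix an index $o$. We have $a_o\le2\delta^2\le m/2$, so $\langle f_o,W_o\rangle\in[1-m/2,1-m/4]$. This interval is bounded away from $\pm1$.

For $i,j$ in the patch, the inner products of $z_j-z_i$ with $f_o$ and $W_o$ are at most $2\rho^2+\sqrt2\delta\rho\le4\delta\rho$ in absolute value. If $\delta$ is small enough, the component of $z_j-z_i$ in the plane spanned by $f_o$ and $W_o$ has norm at most $\rho/2$. The projection $\Pi$ onto the orthogonal complement of that plane therefore satisfies

$$
\|\Pi z_j-\Pi z_i\|\ge\frac\rho2\ge\frac{\sqrt{a_i}+\sqrt{a_j}}4 .
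$$

For $d=2$ this is impossible, so no patch contains two pairs. For $d\ge3$, the open balls with centers $\Pi z_i$ and radii $\sqrt{a_i}/4$ are disjoint and lie in a $(d-2)$-dimensional ball of radius $3$. Comparing volumes proves the claim.

By Hölder's inequality for $d\ge4$, and by $a_i\le m$ for $d\le3$, every nonempty $J'\subset J$ satisfies

$$
\sum_{i\in J'}a_i\le C|J'|^{1-\alpha}.\tag{$**$}
$$

**Step 2: part (ii).** For $i\in J$ we have $|a_i|+p_i\le6a_i-3(a_i-p_i)$. For $i\notin J$ we have $|a_i|+p_i\le-3(a_i-p_i)$, as one checks separately for $a_i\le0$ and for $0<a_i\le p_i/2$. Summing and using $(**)$ gives

$$
\sum_i(|a_i|+p_i)\le Cn^{1-\alpha}+3n(\mathcal L_C-m).
$$

This is (ii). Its left side is nonnegative, so the lower bound in (i) follows too.

**Step 3: the upper bound in (i).** For $0\le\gamma\le m$, put $h=\frac12\sqrt{m-\gamma}$. For a unit vector $u\in\mathbb R^{d-1}$, define

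$$
f(\gamma,u)=\big(h,\sqrt{1-h^2}\,u\big),\qquad W(\gamma,u)=\big(-h,\sqrt{1-h^2}\,u\big).
$$

Then

$$
\|f(\gamma,u)-W(\gamma,u')\|^2=m-\gamma+(1-h^2)\|u-u'\|^2,
$$

and $1-h^2\ge1-m/4>0$.

For $d\ge4$, choose $n$ unit vectors $u_i\in\mathbb R^{d-1}$ at mutual squared distances at least $cn^{-2/(d-2)}$. Give class $i$ the parameters $(\gamma,u_i)$, with $\gamma$ a sufficiently small multiple of $n^{-\alpha}$. All negative terms vanish, and $\mathcal L_C=m-\gamma$.

For $d\le3$, give one class the parameters $(\gamma,u)$ and all the others $(0,-u)$. As $\gamma\to0$, the squared feature–agent distances between the two groups tend to $4>m$. A small fixed $\gamma>0$ thus gives $\mathcal L_C=m-\gamma/n$.

**Step 4: part (iii).** At a minimizer, (i) gives $\sum_i(a_i-p_i)\ge c_1n^{1-\alpha}$. Let

$$
J'=\{i:a_i-p_i\ge c_1n^{-\alpha}/2\}\subset J .
$$

By $(**)$,

$$
c_1n^{1-\alpha}/2\le\sum_{i\in J'}a_i\le C|J'|^{1-\alpha}.
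$$

For $d\ge5$ we have $\alpha<1$, so $|J'|\ge cn$. For $i\in J'$ and $j\ne i$, the difference of squared distances in (iii) is $a_i-\ell_{ij}\ge a_i-p_i\ge c_1n^{-\alpha}/2$. ∎

### 7.6 Proof of Proposition 5

A *kissing configuration* is a subset of $S$ whose distinct points have inner products at most $1/2$. Let $g(t)=(2t-1)p(t)$, where $p(1)=1$ and $p$ is proportional to

$$
(t+1)(t+\tfrac12)^2t^2\quad(d=8),\qquad(t+1)(t+\tfrac12)^2t^2(t^2-\tfrac1{16})^2\quad(d=24).
$$

We use the following classical facts [19]. The bound is due to Levenshtein and to Odlyzko and Sloane, and the uniqueness to Bannai and Sloane.

- The Gegenbauer coefficients of $g$ are nonnegative, and the constant one is $1/A$. Hence $\iint g(\langle y,z\rangle)\,d\mu\,d\mu\ge1/A$ for every probability measure $\mu$.
- A kissing configuration has at most $A$ points, with equality only for orthogonal images of $R$.
- The set $R$ is a spherical design of strength greater than $\deg g$, so $\sum_{v\in R}g(\langle y,v\rangle)=1$ for all $y\in S$.
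- Write $v\sim w$ if $\langle v,w\rangle=1/2$. For each $v\in R$, the points $w\in R$ with $w\sim v$ span $\mathbb R^d$.

The polynomial $p$ is nonnegative on $[-1,1]$ and strictly increasing on $[1/2,1]$. So $g(t)\le(2t-1)_+$, with strict inequality on $(1/2,1)$. Consequently,

$$
I(\mu)\ge1/A.\tag{4}
$$

Equality forces the support to be a kissing configuration, and then $I(\mu)$ is the sum of the squared masses. Equality thus holds exactly for the uniform measures on orthogonal images of $R$. This determines the minimizers of $H$ when $r=0$.

For general $n$, the configurations in the statement have energy

$$
T_n=\frac{n^2+r(A-r)}A,
$$

which is the least sum of squares of $A$ integers with sum $n$. Suppose that infinitely many $n$ admit a minimizer $x$ of $H$ of another form. Along a subsequence, the empirical measures converge. Since $H_n\le T_n$, the limit attains equality in (4), and we may take it to be uniform on $R$.

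The functions $V_i/n$ from Lemma 2 converge, uniformly on $S$ and in $i$, to

$$
U(y)=\frac1A\sum_{v\in R}K(y,v).
$$

By the design property, $U\ge1/A$. Equality holds on $R$. At any point $y$ of equality, $R\cup\{y\}$ is a kissing configuration, so $y\in R$. Since $x_i$ minimizes $V_i$ on $S$, *all* the points approach $R$. They form clusters of radius $o(1)$ and sizes $n_v=(1+o(1))n/A$.

Choose $X_v$ and $X'_v$ uniformly from cluster $v$, all independently. For large $n$, distinct $v\not\sim w$ satisfy $\langle X_v,X_w\rangle<1/2$, where $g\le0$ and $K=0$. Apply the first classical fact to the uniform measure on the $A$ points $X_v$. The diagonal terms already account for $1/A$, so

$$
\sum_{v\sim w}\ell(X_v,X_w)\,p(\langle X_v,X_w\rangle)\ge0 .
$$

Here and below the sums run over ordered pairs. The values of $p$ in this sum lie in $[c,1]$, so the positive parts control the negative parts:

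$$
\sum_{v\sim w}K(X_v,X_w)\ge c\sum_{v\sim w}|\ell(X_v,X_w)| .
$$

By the triangle inequality, $\mathbb E|\ell(X_v,X_w)|\ge\mathbb E|\langle X_v-X'_v,X_w\rangle|$. Put $D_v=\|X_v-X'_v\|$. The spanning property is stable under small perturbations, so

$$
\sum_{v\sim w}\mathbb EK(X_v,X_w)\ge c\sum_v\mathbb ED_v .
$$

It follows that

$$
\begin{aligned}
H(x)&=\sum_vn_v^2\big(1-\mathbb ED_v^2\big)+\sum_{v\sim w}n_vn_w\,\mathbb EK(X_v,X_w)\\
&\ge\sum_vn_v^2+n^2\sum_v\mathbb E\big[cD_v-D_v^2\big].
\end{aligned}
$$

We have $D_v=o(1)$ and $H(x)\le T_n\le\sum_vn_v^2$. Hence every $D_v$ vanishes, the sizes $n_v$ are balanced, and the energy between clusters is zero. The clusters are therefore single points forming an orthogonal image of $R$, a contradiction.

Finally, every point of these minimizers of $H$ has another point at squared distance exactly $1$. The equality argument of Appendix 7.2 thus gives $f_i=W_i$ for every minimizer of $\mathcal L_T$, including when $n$ is a small multiple of $A$. The minimum is $T_n/n-1$. ∎
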